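# Exponential and Polynomial Growth of the Quasi-Newton Matrices in the Limited Memory Subspace Minimization Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence proof for the limited memory subspace minimization conjugate gradient algorithm of Liu, Dai and Liu rests on a bound for the inverses of its BFGS matrices. These matrices are reset after $l$ updates, or when the curvature along a step is below $\upsilon<1$. The bound is of order $\kappa^{2l}$, where $\kappa=L/\upsilon$ and $L>1$ is a Lipschitz constant of the gradient. We determine how far it can be improved, for the usual range of line search parameters. If any stepsize allowed by the nonmonotone Wolfe line search of the algorithm may be taken, the base $\kappa^2$ is optimal, and the optimal base for $\upsilon$-strongly convex functions is $(\kappa+1)^2/(4\kappa)$. If the quasi-Newton stepsizes are at most $\bar\alpha\ge1$ and $\kappa\ge2$, the growth is only polynomial in $l$, of degree at most $48D$, where $D=\ln(\bar\alpha\kappa)/\ln(2+\ln\bar\alpha/\ln\kappa)$. This bound needs no convexity and no line search condition. For $\kappa\ge1024$ and memory at least of order $\ln l$, strongly convex examples attain degree at least $D/14$. All examples are finite runs with a sufficiently small stopping tolerance.

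**Keywords** Limited memory · Subspace minimization · BFGS update · Nonmonotone line search · Lower bound

**Mathematics Subject Classification (2000)** 65K05 · 90C30 · 90C53

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is bounded below and has an $L$-Lipschitz gradient $g$.

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

Subspace minimization conjugate gradient (SMCG) methods for (1) originate with Yuan and Stoer [2]. Hager and Zhang [3] proposed to repair lost orthogonality in a conjugate gradient method by quasi-Newton (QN) steps in the span of the last $m$ directions. Their convergence theorem assumes, among other things, that the resulting preconditioners satisfy $\|P_k\|\le\gamma_0$.

Liu, Dai and Liu [1] combined the two ideas in the algorithm LMSMCG_BB, for which this assumption can be proved. They use a variant of the cautious BFGS update of Li and Fukushima [4]. The matrix is reset whenever $s_k^Ty_k<\upsilon\|s_k\|^2$, and also after $l=\max(m^2,45)$ updates. A similar device appears in [5]. The proofs of Lemmas 2.1 and 2.2 of [1] give

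$$\gamma_0=O(\kappa^{2l}),\qquad \kappa=L/\upsilon.\tag{2}$$

The classical tools also give exponential bounds. The trace and determinant estimates of Powell [6] and of Byrd and Nocedal [7], which underlie recent complexity results [8–10], let the logarithm of the norm of the inverse BFGS matrix grow linearly. More is known under stronger hypotheses. The matrices converge near a nondegenerate minimizer with a Lipschitz Hessian [11]. With exact line searches, theorems of Dixon and Powell (see [12]) tie the inverse BFGS matrices to the inverse DFP matrices, whose trace grows by at most $1/\upsilon$ per step. Neither result covers the setting of [1].

The proof of (2) treats the pairs $(s_k,y_k)$ as unrelated. In a true run, however, $s_k$ is produced by the current matrix, and all gradients come from one function. Can a true run attain (2)? Does the answer change if the stepsizes are bounded, as is assumed in the linear convergence theorem of [1]? We answer both questions under Assumption 2.1 below.

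(i) For $m\ge2$, the base $\kappa^2$ in (2) cannot be lowered if all stepsizes satisfying the line search conditions of [1] are allowed. For $\upsilon$-strongly convex functions the exact base is $(\kappa+1)^2/(4\kappa)$ (Lemma 2.2 and Theorem 4.1).

(ii) Suppose that the QN stepsizes are at most $\bar\alpha\in[1,\infty)$, and put

$$\rho=\frac{\ln\bar\alpha}{\ln\kappa},\qquad D=\frac{\ln(\bar\alpha\kappa)}{\ln(2+\rho)}.\tag{3}$$

For $\kappa\ge2$ we have $\gamma_0=O(l^{48D})$ (Theorem 3.1). For $\kappa\ge1024$ and $m$ at least of order $\ln l$, which includes the choice in [1], the worst case is at least of order $l^{D/14}$, even for strongly convex functions (Theorem 4.2). In particular, for $\bar\alpha=1$ the exponent $2l$ in (2) is replaced by $\Theta(\log l)$.

We know of no earlier subexponential bound whose only condition on the stepsizes is that they are bounded, and of no earlier superlinear lower bound along true runs in this setting. Prescribing a BFGS trajectory and then fitting a function to it is a standard method [13–16]. We do the fitting with the interpolation theorem of Taylor, Hendrickx and Glineur [17].

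Sect. 2 recalls the algorithm and puts one update in a convenient form. Sect. 3 proves the polynomial bound, Sect. 4 constructs the examples, and Sect. 5 concludes.

## 2 The algorithm and its quasi-Newton matrices

### 2.1 The two iterations and the line search

LMSMCG_BB sets $x_{k+1}=x_k+\alpha_kd_k$. We recall the features that we use.

**(1) SMCG iteration.** The algorithm starts in this mode with $d_0=-g_0$. For $k\ge1$, tests on the data already computed select either $d_k=-g_k$ or $d_k=ug_k+vs_{k-1}$, where $(u,v)$ minimizes a strictly convex model

$$u\|g_k\|^2+v\,g_k^Ts_{k-1}+\tfrac12\left(\varrho_ku^2+2uv\,g_k^Ty_{k-1}+v^2s_{k-1}^Ty_{k-1}\right).$$

If $g_k^Ts_{k-1}=0$, then, whatever $\varrho_k$ is, $d_k$ is a positive multiple of

$$-g_k+\omega_k\frac{g_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}s_{k-1},\qquad \omega_k\in\{0,1\}.\tag{4}$$

**(2) QN iteration.** Let $\mathcal S_k$ be the span of the last $m$ directions, or of all directions if $k<m$, and let $0<\tilde\eta_0<\tilde\eta_1<1$. When $\operatorname{dist}\{g_k,\mathcal S_k\}\le\tilde\eta_0\|g_k\|$, the subspace is frozen. QN steps are taken in it until the relative distance of the gradient from it reaches $\tilde\eta_1$. In the coordinates of an orthonormal basis $Z$ of the subspace, these steps are

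$$s_k=-\alpha_kH_kg_k,\qquad H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{y_ks_k^T}{s_k^Ty_k}.\tag{5}$$

The matrix starts at $I$. It is reset to $I$ if $s_k^Ty_k<\upsilon\|s_k\|^2$, and also after $l$ consecutive updates. We treat $l$ as a free parameter. The preconditioner $ZH_kZ^T$ has norm $\|H_k\|$.

In both modes the stepsize satisfies the generalized Wolfe conditions

$$f_{k+1}\le f_k+\eta_k+\sigma g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta g_k^Ts_k.\tag{6}$$

Here $\eta_0=0$ and, for $k\ge1$,

$$\eta_k=\min\left\{\frac1{k\lg(k/n+12)},\ C_k-f_k\right\},\qquad C_k=\frac{\sum_{i=0}^k\vartheta^{k-i}f_i}{\sum_{i=0}^k\vartheta^{k-i}},$$

where $C_k$ is the average of Zhang and Hager [18].

**Assumption 2.1** *The constants satisfy $0<\upsilon<1<L$, $0<\sigma<\frac12<\delta<1$ and $0<\vartheta\le1$.*

This assumption is in force throughout. The values used in [1] are $\upsilon=10^{-8}$, $\sigma=0.01$ and $\delta=\vartheta=0.9999$.

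Let $\mathcal N$ be the class of functions that are bounded below and have an $L$-Lipschitz gradient. This is the class treated in [1]. Let $\mathcal C$ be its subclass of $\upsilon$-strongly convex functions. Put

$$\chi_{\mathcal N}=\kappa^2,\qquad \chi_{\mathcal C}=\frac{(\kappa+1)^2}{4\kappa}.$$

For $\mathcal F\in\{\mathcal N,\mathcal C\}$ and $\bar\alpha\in[1,\infty]$, define $\Gamma_{\mathcal F}(m,l,\bar\alpha)$ as the supremum of $\|H_k\|$ over all $n$, all $f\in\mathcal F$ and all runs whose QN stepsizes are at most $\bar\alpha$. As in the analysis of [1], a run may use any stepsizes satisfying (6) and any stopping tolerance. Thus $\Gamma_{\mathcal F}$ is the best possible constant $\gamma_0$.

### 2.2 A decomposition of one update

We drop the index $k$ in (5) and write $+$ for $k+1$. Assume that $H$ is positive definite and $s^Ty>0$. Put

$$e=s/\|s\|,\qquad \Pi=I-ee^T,\qquad N=\Pi H\Pi,$$

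and write $y=a\|s\|(e-\bar c)$ with $a>0$ and $\bar c\perp e$. For $\omega>0$, $b\perp e$ and $T>0$, define

$$M(\omega,b)=\omega ee^T+(I+eb^T)N(I+be^T),\qquad \|b\|_T^2=b^TN(TI+N)^{-1}b.$$

Let $c\perp e$ solve $Nc=\Pi He$, and let $\Omega=e^THe-c^TNc>0$. Then $H=M(\Omega,c)$.

**Lemma 2.1** *The following statements hold.*

*(i) We have*

$$H_+=M(1/a,\bar c),\qquad g=-\frac{\|s\|}{\alpha\Omega}(e-c),\qquad \frac{\det H_+}{\det H}=\frac1{a\Omega}=-\frac{\alpha g^Ts}{s^Ty}.$$

*(ii) Let $z=c-\bar c$. Then $H_+g_+$ is a positive multiple of $v=(\alpha\Omega-1/a)e+H_+z$. Moreover, $\Pi v=Nz$ and $z^TH_+z=z^TNz$.*

*(iii) For $M=M(\omega,b)$,*

$$\frac{\det(I+M/T)}{\det(I+N/T)}=\frac1{e^T(I+M/T)^{-1}e}=1+\frac\omega T+\|b\|_T^2.$$

*Proof* Since $V=\Pi(I+\bar ce^T)$, formula (5) gives $H_+=M(1/a,\bar c)$. The rest of (i) follows from $M(\omega,b)(e-b)=\omega e$ and $\det M(\omega,b)=\omega\det(N|_{e^\perp})$.

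By (i),

$$g_+=g+y=\frac{\|s\|}{\alpha\Omega}\left[(a\alpha\Omega-1)(e-\bar c)+z\right].$$

Together with $H_+z=(I+e\bar c^T)Nz$, this proves (ii).

The first two expressions in (iii) both equal the Schur complement of the $e^\perp$ block of $I+M/T$. That complement is

$$1+\frac{\omega+b^TNb}{T}-\frac{b^TN^2(TI+N)^{-1}b}{T}=1+\frac\omega T+\|b\|_T^2.\qquad\square$$

The next lemma is essentially the estimate of [1], with the Kantorovich constant in the strongly convex case.

**Lemma 2.2** *For $\mathcal F\in\{\mathcal N,\mathcal C\}$, we have $\Gamma_{\mathcal F}(m,l,\infty)\le(1+l/\upsilon)\chi_{\mathcal F}^{\,l}$.*

*Proof* Restricting $f$ to an affine subspace preserves its class. Hence every update that is performed satisfies

$$s^Ty\ge\upsilon\|s\|^2>0,\qquad \|y\|\le L\|s\|.\tag{7}$$

It follows that $1+\|\bar c\|^2=\|s\|^2\|y\|^2/(s^Ty)^2\le\kappa^2$. For $f\in\mathcal C$, the standard inequality $(L+\upsilon)s^Ty\ge\|y\|^2+L\upsilon\|s\|^2\ge2\sqrt{L\upsilon}\,\|s\|\|y\|$ lowers this bound to $\chi_{\mathcal C}$. Since $VV^T=\Pi+\bar c\bar c^T$, we have

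$$\|H_+\|\le(1+\|\bar c\|^2)\|N\|+1/a.\tag{8}$$

Thus $\|H_+\|\le\chi_{\mathcal F}\|H\|+1/\upsilon$. We apply this at most $l$ times. □

## 3 Growth analysis for bounded stepsizes

With bounded stepsizes, a large eigenvalue can be increased appreciably only at the expense of another one that is not much smaller. We measure this exchange by a potential related to $\operatorname{tr}H^\beta$ for a small $\beta$.

Let $\kappa\ge2$ and $1\le\bar\alpha<\infty$. Consider $K\ge1$ consecutive steps (5) from $H_0=I$ that satisfy (7) and $0<\alpha_k\le\bar\alpha$. No other property of the gradients is used in this section.

We make two reductions. First, every $H_k$ is the identity on the orthogonal complement of $\operatorname{span}\{g_0,\dots,g_K\}$, so we may assume that the dimension is at most $K+1$. Second, we replace $g_k$ by $g_k/\upsilon$ and $H_k$ by $\upsilon H_k$. This preserves (5) and gives

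$$H_0\preceq I,\qquad a_k\ge1,\qquad 1+\|\bar c_k\|^2\le\kappa^2.$$

For $0\le k<K$ and $T\ge1$, define

$$p_k(T)=1+\frac{\Omega_k}T+\|c_k\|_T^2,\qquad q_k(T)=1+\frac1{a_kT}+\|\bar c_k\|_T^2,$$

where $\|\cdot\|_T$ is formed with $N_k$. Lemma 2.1 yields

$$\frac{\det(I+H_{k+1}/T)}{\det(I+H_k/T)}=\frac{q_k(T)}{p_k(T)},\qquad q_k(T)\le1+\kappa^2\le\kappa^3.\tag{9}$$

The function $p_k$ is continuous and decreases to $1$. We may therefore set

$$\Lambda=(\bar\alpha\kappa)^{16},\qquad T_k=\min\{T\ge1:\ p_k(T)\le\Lambda\}.$$

The following lemma is the only place where we use that $s_{k+1}$ is generated by $H_{k+1}$.

**Lemma 3.1** *Let $0\le k\le K-2$ and $U_k=\Lambda^3\max\{T_k,T_{k+1}\}$. Then*

$$\ln\frac{q_k(T)}{p_k(T)}\le\sqrt{U_k/T}\qquad\text{for all }T\ge1.$$

*Proof* We use the notation of Lemma 2.1 for step $k$. Put $S=\max\{T_k,T_{k+1}\}$ and $X=z^TNz$. From $p_k(S)\le\Lambda$ we get $\Omega\le\Lambda S$ and $\|c\|_S^2\le\Lambda$. Hence

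$$|\alpha\Omega-1/a|\le\bar\alpha\Lambda S,\qquad \|z\|_S^2\le2\Lambda+2\kappa^2\le4\Lambda.$$

Let $R=(I+H_+/S)^{-1}$. The vector $v$ is parallel to $s_{k+1}$, so Lemma 2.1 (iii) for step $k+1$ gives

$$v^TRv=\|v\|^2/p_{k+1}(S)\ge\|v\|^2/\Lambda.$$

On the other hand, $R\preceq I$ and $R\preceq SH_+^{-1}$. The triangle inequality for the norm defined by $R$ therefore gives $(v^TRv)^{1/2}\le\bar\alpha\Lambda S+\sqrt{SX}$. Since $Nz=\Pi v$, we obtain

$$\|Nz\|^2\le\|v\|^2\le2\Lambda\left(\bar\alpha^2\Lambda^2S^2+SX\right).$$

The Cauchy–Schwarz inequality in an eigenbasis of $N$ now shows that

$$X^2\le\|z\|_S^2\left(SX+\|Nz\|^2\right)\le12\Lambda^2SX+8\bar\alpha^2\Lambda^4S^2.$$

Thus $X\le(12+\sqrt8\,\bar\alpha)\Lambda^2S$, and so $1+X\le16\bar\alpha\Lambda^2S$.

For any $T\ge1$ we have $\|z\|_T^2\le X/T$. As $\bar c=c-z$, the triangle inequality gives

$$\sqrt{q_k(T)}\le\sqrt{1+\|c\|_T^2}+\sqrt{\frac1{aT}+\|z\|_T^2}\le\sqrt{p_k(T)}+\sqrt{\frac{1+X}T}.$$

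Since $p_k\ge1$, it follows that $\ln(q_k/p_k)\le2\sqrt{(1+X)/T}\le\sqrt{64\bar\alpha\Lambda^2S/T}$. Finally, $64\bar\alpha\le\Lambda$. □

**Theorem 3.1** *Let $\kappa\ge2$ and $1\le\bar\alpha<\infty$, and let $\rho$ and $D$ be given by (3). Then, for all $m$ and $l$,*

$$\Gamma_{\mathcal N}(m,l,\bar\alpha)\le\frac{2\kappa^2}{\upsilon}\bigl(3l\ln(2+\rho)\bigr)^{48D}.$$

*The bound remains true if the conditions (6) are dropped.*

*Proof* The function $(1+\rho)/\ln(2+\rho)$ is increasing for $\rho\ge0$, so $D\ge\log_2\kappa\ge1$. Put $\beta=1/(48D)\le1/48$. Then $\Lambda^{3\beta}=2+\rho$. For a positive semidefinite matrix $A$, define

$$\Phi(A)=\int_1^\infty\beta T^{\beta-1}\ln\det(I+A/T)\,dT.$$

Up to a constant factor, this is a truncation of the classical integral formula for $\operatorname{tr}A^\beta$.

Let $k\le K-2$. We have $p_k\ge\Lambda$ on $[1,T_k)$ and $p_k\ge1$ everywhere. Using (9) on $[1,U_k]$ and Lemma 3.1 on $[U_k,\infty)$, we get

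$$\begin{aligned}\Phi(H_{k+1})-\Phi(H_k)&\le3U_k^\beta\ln\kappa-(T_k^\beta-1)\ln\Lambda+\frac{\beta}{1/2-\beta}U_k^\beta\\&\le4U_k^\beta\ln\kappa-(T_k^\beta-1)\ln\Lambda.\end{aligned}$$

Now $U_k^\beta\le(2+\rho)(T_k^\beta+T_{k+1}^\beta)$, and $4(2+\rho)\ln\kappa\le8\ln(\bar\alpha\kappa)=\frac12\ln\Lambda$. Therefore

$$\Phi(H_{k+1})-\Phi(H_k)\le\tfrac12\left(T_{k+1}^\beta-T_k^\beta\right)\ln\Lambda+\ln\Lambda.$$

Summing over $k$ and using $T_0\ge1$, we obtain

$$\Phi(H_{K-1})\le\Phi(H_0)+\tfrac12\left(T_{K-1}^\beta-1\right)\ln\Lambda+(K-1)\ln\Lambda.$$

By Lemma 2.1 (iii), $\Phi(H_{K-1})-\Phi(N_{K-1})\ge(T_{K-1}^\beta-1)\ln\Lambda$. Also, $\Phi(H_0)\le(K+1)\beta/(1-\beta)$. Hence

$$\Phi(N_{K-1})\le\frac{K+1}{47}+(K-1)\ln\Lambda.\tag{10}$$

Let $\nu=\|N_{K-1}\|$ and $u=\nu^\beta$. If $\nu\ge1$, then

$$\Phi(N_{K-1})\ge\int_1^\nu\beta T^{\beta-1}\ln(\nu/T)\,dT=\frac{u-1-\ln u}\beta\ge\frac{u/2-1}\beta.$$

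The resulting inequality is trivial if $\nu<1$. With (10) and $\beta\ln\Lambda=\frac13\ln(2+\rho)$, it gives

$$u\le2+\frac{K+1}{1000}+\frac23(K-1)\ln(2+\rho)\le3K\ln(2+\rho).$$

By (8), $\|H_K\|\le\kappa^2\nu+1\le2\kappa^2\bigl(3K\ln(2+\rho)\bigr)^{48D}$. It remains to undo the scaling and use $K\le l$. □

## 4 Worst-case examples

We first show how short BFGS trajectories can be joined into a run of the complete algorithm. We then give two families of examples.

### 4.1 Assembling a run from blocks

Put $\mu=-L$ when $\mathcal F=\mathcal N$, and $\mu=\upsilon$ when $\mathcal F=\mathcal C$. Consider triples $(x,g,f)$ consisting of a point, a gradient and a value. Two triples $(x,g,f)$ and $(x',g',f')$, with differences $\Delta x,\Delta g,\Delta f$, are called *compatible* if

$$\left|\Delta f-\tfrac12(g+g')^T\Delta x\right|<\frac{(L\Delta x-\Delta g)^T(\Delta g-\mu\Delta x)}{2(L-\mu)}.\tag{11}$$

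This is an open condition. It is invariant under translations of the points, orthogonal maps, and the scaling $(x,g,f)\mapsto(\varepsilon x,\varepsilon g,\varepsilon^2f)$. The left side vanishes if both triples come from one quadratic function.

With $v=L\Delta x-\Delta g$, the right side equals $\frac12v^T\Delta x-\|v\|^2/(2(L-\mu))$. Hence compatibility for $\mathcal C$ implies compatibility for $\mathcal N$. It also implies $\Delta g^T\Delta x>\upsilon\|\Delta x\|^2$.

The next lemma is the interpolation theorem of [17], applied after a quadratic shift. We include the proof because we also need boundedness below.

**Lemma 4.1** *For finitely many pairwise compatible triples $(x_i,g_i,f_i)$, there is a function in $\mathcal F$ with value $f_i$ and gradient $g_i$ at each $x_i$.*

*Proof* Put $L'=L-\mu$, $\pi_i=g_i-\mu x_i$ and $F_i=f_i-\mu\|x_i\|^2/2$. By (11),

$$F_i\ge F_j+\pi_j^T(x_i-x_j)+\|\pi_i-\pi_j\|^2/(2L')\qquad\text{for all }i,j.$$

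The function $\psi(\pi)=\max_i\{\pi^Tx_i-F_i+\|\pi-\pi_i\|^2/(2L')\}$ is $1/L'$-strongly convex. Its conjugate $F$ is therefore convex with an $L'$-Lipschitz gradient. At $\pi=\pi_j$ the maximum is attained by $i=j$. Thus $x_j\in\partial\psi(\pi_j)$, which gives $\nabla F(x_j)=\pi_j$ and $F(x_j)=F_j$.

The function $f=F+\mu\|\cdot\|^2/2$ interpolates the triples. By cocoercivity of $\nabla F$, its gradient satisfies $\|\Delta g-\frac{L+\mu}2\Delta x\|\le\frac{L-\mu}2\|\Delta x\|$, so it is $L$-Lipschitz. Finally, $F(x)\ge L'\|x\|^2-\psi(L'x)$ gives $f(x)\ge L\|x\|^2/2-O(1+\|x\|)$. □

A *block* from $H$ to $H'$ is a list of pairwise compatible triples $(x_i,g_i,f_i)$, $0\le i\le J$, together with positive stepsizes, such that (5) holds with $H_0=H$ and $H_J=H'$, and

$$s_i^Ty_i>\upsilon\|s_i\|^2,\qquad g_{i+1}^Ts_i>\delta g_i^Ts_i\qquad(0\le i<J).\tag{12}$$

The block is *closed* if $g_J=0$ and $f_J=0$. It is *monotone* if $f_{i+1}<f_i+\sigma g_i^Ts_i$ for all $i<J$.

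A *chain* is a finite sequence of blocks, each starting from the matrix at which the previous one ends. All its blocks are closed, except that the last may instead end with a nonzero gradient. A block lying in an invariant subspace of $H$ does not change $H$ on the orthogonal complement.

**Lemma 4.2** *Suppose that a chain in $\mathbb R^m$ leads from $I$ to $H'$ in $K\le l$ steps. Then there are $f\in\mathcal F$ on $\mathbb R^m$ and a run of LMSMCG_BB on $f$ that makes $m$ SMCG iterations followed by $K$ QN iterations with the stepsizes of the chain. The final matrix can be made arbitrarily close to $H'$. If all blocks are monotone, the run satisfies (6) with $\eta_k=0$.*

*Proof* If the chain is empty or its last block is closed, append a block consisting of one triple with a nonzero gradient. Number the blocks $b=m,m+1,\dots$. Let $e_0,\dots,e_{m-1}$ be an orthonormal basis. For $0\le b<m$, introduce a formal closed block with the two compatible triples $(e_b,e_b,\frac12)$ and $(0,0,0)$.

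Delete the last triple of each closed block and list the remaining triples in order. For a small $\varepsilon>0$, a triple $(x,g,f)$ of block $b$ prescribes the gradient $\varepsilon^bg$ and the value $\varepsilon^{2b}f$ at the corresponding iterate. The iterates themselves are generated from $x_0=0$ as follows.

For $k<m$ we have $g_k=\varepsilon^ke_k$. Let $s_0=-g_0$, and let $s_k$ be the vector (4), with $\omega_k$ as selected by the algorithm. By induction, $s_{k-1}\in\operatorname{span}\{e_0,\dots,e_{k-1}\}$ and

$$g_k^Ts_{k-1}=0,\qquad s_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2,\qquad s_k=-g_k+\omega_k\varepsilon^2s_{k-1}.$$

Hence $\varepsilon^{-k}s_k\to-e_k$ as $\varepsilon\to0$. For $k<m$ we have $g_k\perp\mathcal S_k$, whereas $\mathcal S_m=\mathbb R^m$. So the algorithm enters the QN mode at $k=m$ and does not leave it.

For $k\ge m$, use (5) with the stepsizes of the chain. The update is continuous where $s^Ty>0$, and it is unchanged by a common scaling of $s$ and $y$. The gradient that follows a closed block $b$ is $O(\varepsilon^{b+1})$. By induction over the steps, the matrices converge to those of the chain, and the pairs $\varepsilon^{-b}(s,y)$ converge to those of block $b$.

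Take two iterates, the earlier of which belongs to block $b$. After translation and scaling by $\varepsilon^{-b}$, their triples converge to two different triples of block $b$. If the later iterate belongs to a later block, its limit is the last triple of block $b$. Thus, for small $\varepsilon$, all pairs are compatible, and Lemma 4.1 supplies $f$. The strict inequalities (12) persist as well. Hence the curvature test causes no reset, and the second condition in (6) holds. Monotonicity persists in the same way, and the formal blocks are monotone because $\sigma<\frac12$.

It remains to check the first condition in (6) for $k\ge1$ in the general case. The quantities $f_k$, $f_{k+1}$ and $g_k^Ts_k$ tend to zero. The average $C_k$ gives $f_0=\frac12$ a fixed positive weight, so $\eta_k$ has a positive limit. The condition therefore holds for small $\varepsilon$. □

The empty chain shows that $\Gamma_{\mathcal F}\ge1$. Both families of examples start from the following elementary operations.

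**Lemma 4.3** *Let $\lambda\in(1/L,1/\upsilon)$. Each operation below is performed by a chain of closed blocks for $\mathcal C$. The chain can be chosen either monotone or with all stepsizes equal to $1$.*

*(i) Replace an eigenvalue $\lambda_0>1/L$ by $\lambda$, keeping the eigenvectors and the other eigenvalues, in at most $2+2|\log_2(\lambda/\lambda_0)|$ steps.*

*(ii) Given $\bar h$, change $\lambda I$ on an invariant plane into a matrix with eigenvalues $\lambda$ and $h$, for some $h\ge\bar h$.*

*Proof* Suppose that $0<\alpha\le2$, $x=\alpha Hg$ and

$$(Lx-g)^T(g-\upsilon x)>0.\tag{13}$$

The triples $(\theta x,\theta g,\theta^2g^Tx/2)$ with distinct values of $\theta$ are compatible. The values $\theta=1,0$ form a monotone closed block with stepsize $\alpha$. Here $\bar c=c$ and $1/a=\alpha\Omega$, so Lemma 2.1 shows that the block ends at

$$H'=H+(\alpha-1)\frac{Hgg^TH}{g^THg},\qquad \det H'=\alpha\det H.$$

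If $\alpha\ne1$, the values $\theta=1,\,1-1/\alpha,\,0$ form a closed block with two unit steps. Indeed, the first step produces $H'$, and $H'g=x$. The second step therefore reaches $0$ and leaves $H'$ unchanged. Condition (12) holds because $1-1/\alpha\le\frac12<\delta$.

(i) Let $g$ be an eigenvector. Its eigenvalue is multiplied by $\alpha$, and (13) says that the new eigenvalue lies in $(1/L,1/\upsilon)$. We apply this once if $\lambda\le2\lambda_0$, and repeatedly otherwise.

(ii) Fix a small $\tau\in(0,1]$, and use (i) to raise one eigenvalue to $(1+\tau)\lambda$. Suppose that $H=\operatorname{diag}(\lambda,h)$ in an orthonormal basis of the plane, with $h\ge(1+\tau)\lambda$. Take

$$g=(1,\ \tau\lambda/h)^T,\qquad \alpha=1+\tau,\qquad x=\alpha\lambda(1,\ \tau)^T.$$

As $\tau\to0$, the left side of (13) tends to $(L\lambda-1)(1-\upsilon\lambda)>0$, uniformly in $h$. Thus one value of $\tau$ serves for all $h$.

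Since $H'\succeq H$ and $\det H'=(1+\tau)\det H$, the smaller eigenvalue of $H'$ lies in $[\lambda,(1+\tau)\lambda]$. By the trace, the larger one is at least

$$h+\tau\lambda\left(\frac{1+\tau^2}{1+\tau^2\lambda/h}-1\right)\ge h+\frac{\lambda\tau^4}4.$$

Restore the smaller eigenvalue to $\lambda$ by (i), and repeat until $\bar h$ is passed. □

We also record a special case of Lemma 2.1 (i). Let $e,e'$ be orthonormal eigenvectors of $H$ with $He'=he'$. If $s=\|s\|e$ and $y=a\|s\|(e+te')$, then on their span

$$H_+=a^{-1}ee^T+h\,ww^T,\qquad w=e'-te.\tag{14}$$

### 4.2 Exponential growth for unrestricted stepsizes

**Theorem 4.1** *Let $\mathcal F\in\{\mathcal N,\mathcal C\}$ and $1<\chi<\chi_{\mathcal F}$. There is $c_0>0$, independent of $m$ and $l$, such that*

$$\Gamma_{\mathcal F}(m,l,\infty)\ge c_0\chi^l\qquad\text{for all }m\ge2,\ l\ge1.$$

*If $\mathcal F=\mathcal N$ and $1<\chi<\kappa^2-2\kappa$, the same holds for runs satisfying the standard Wolfe conditions, that is, (6) with $\eta_k=0$.*

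*Proof* Let $t=\sqrt{\chi-1}$. We first choose $a>\upsilon$ and $\varphi$ so that, for orthonormal $e,e'$, the triples

$$(0,0,0)\qquad\text{and}\qquad\bigl(e,\ a(e+te'),\ \varphi\bigr)\tag{15}$$

are compatible.

- For $\mathcal C$, take $a=2L\upsilon/(L+\upsilon)$ and $\varphi=a/2$. Then (11) reads $a^2\chi<L\upsilon$, which is $\chi<\chi_{\mathcal C}$.
- For $\mathcal N$, condition (11) reads $4L|\varphi-a/2|<L^2-a^2\chi$. It holds for $\varphi=a/2$ and $a$ close to $\upsilon$.
- For the last assertion, take $a$ close to $\upsilon$ and $\varphi<0$ close to $0$. The same inequality holds because $\chi<\kappa^2-2\kappa$.

Let $h_0\ge\max\{1,2/a,2/(at)\}$ be large. By Lemma 4.3, for arbitrarily large values of $h_0$, a monotone chain leads from $I$ to a matrix with eigenvalues $1$ and $h_0$ on a plane. We add one long block in this plane. Let $x_0=0$ and $f_0=0$, and let $g_0$ be a unit eigenvector for the eigenvalue $1$.

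Suppose that $g_k$ is an eigenvector of $H_k$, and that the other eigenvalue on the plane is $h_k$. Put $e=-g_k/\|g_k\|$, and complete it to an orthonormal basis $e,e'$. In this basis, the matrix (14) with $h=h_k$ is

$$A=\begin{pmatrix}1/a+t^2h_k&-th_k\\-th_k&h_k\end{pmatrix}.$$

Let $h_{k+1}$ be its larger eigenvalue. Then $h_{k+1}\ge h_k\|w\|^2=\chi h_k$. Define

$$s_k=h_{k+1}\|g_k\|e,\qquad y_k=a\|s_k\|(e+te'),\qquad f_{k+1}=\varphi\|s_k\|^2.$$

The step $s_k$ is a positive multiple of $-H_kg_k$, and $H_{k+1}=A$. In the same basis,

$$g_{k+1}=\|g_k\|\,(ah_{k+1}-1,\ ath_{k+1})^T.$$

The smaller eigenvalue of $A$ is $\lambda=h_k/(ah_{k+1})$. The matrix $A-\lambda I$ has rank one. Its second row is nonzero and annihilates $g_{k+1}$, since

$$-th_k(ah_{k+1}-1)+(h_k-\lambda)ath_{k+1}=0.$$

Hence $g_{k+1}$ is an eigenvector for $\lambda$, and the construction can be repeated indefinitely. Condition (12) holds because $a>\upsilon$ and $g_{k+1}^Ts_k>0$.

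To check compatibility, note that

$$\|g_k\|\le\|s_k\|/h_0,\qquad \|s_{k+1}\|\ge h_0\|g_{k+1}\|\ge ath_0\|s_k\|\ge2\|s_k\|.$$

Let $i<j$, and scale the triples $i$ and $j$ by $1/\|s_{j-1}\|$. In the basis of step $j-1$, they differ from the pair (15) by $O(1/h_0)$, with a constant independent of $i$ and $j$. One sufficiently large $h_0$ therefore makes all pairs compatible. Moreover,

$$f_{k+1}-f_k-\sigma g_k^Ts_k=\bigl(\varphi+O(1/h_0)\bigr)\|s_k\|^2,$$

so the block is monotone if $\varphi<0$ and $h_0$ is large.

Let $K_0$ be the number of steps of the initial chain. It does not depend on $m$ or $l$. For $l>K_0$, we take $l-K_0$ steps in the last block, and Lemma 4.2 gives $\Gamma_{\mathcal F}\ge\chi^{l-K_0}$. For $l\le K_0$, this inequality follows from $\Gamma_{\mathcal F}\ge1$. □

### 4.3 Polynomial growth for bounded stepsizes

Let $\kappa\ge1024$, and define $t\ge2$ by $\kappa=16t^6$. Multiplying gradients, values, $L$ and $\upsilon$ by one positive constant, and dividing the matrices by it, maps chains to chains with the same stepsizes. While constructing the chain, we may therefore assume that

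$$L=4t^2,\qquad \upsilon=\frac1{4t^4}.\tag{16}$$

In these units the initial matrix is $\lambda I$ for some $\lambda\in(1/L,1/\upsilon)$.

The next lemma uses up one large eigenvalue in order to enlarge another.

**Lemma 4.4** *Under (16), there are constants $\bar h\ge2$ and $K_1$, and for each $h\ge\bar h$ a number $h^+\in[t^2h,2t^2h]$, with the following property. If $H$ has the eigenvalues $\Omega$ and $h$ on an invariant plane, then a chain of closed blocks for $\mathcal C$ in this plane replaces them by $1$ and $h^+$ in at most $K_1$ steps. The first stepsize is $h/\Omega$, the second is $\frac12$, and all others are $1$.*

*For $\mathcal N$, the same statement holds with the second stepsize equal to $1$.*

*Proof* Let $e,e'$ be orthonormal eigenvectors for $\Omega,h$. Put $\epsilon=1/h$, $u=e+te'$ and $w=e'-te$. Then $u^Te=1$ and $u^Tw=0$. Start from

$$x_0=g_0=-\epsilon e,\qquad \alpha_0=h/\Omega,\qquad g_1=u-\epsilon e.$$

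This gives $s_0=e$, $x_1=(1-\epsilon)e$ and $y_0=u$. By (14), $H_1=ee^T+hww^T$, so nothing below depends on $\Omega$. We have $H_1g_1=(1-\epsilon)e+tw$. With $\alpha_1=\frac12$,

$$s_1=-\tfrac12\bigl((1-\epsilon)e+tw\bigr),\qquad x_2=\tfrac12\bigl((1-\epsilon)e-tw\bigr).$$

*Closing the block.* We seek $g_2=\xi u+\epsilon\theta e'$ such that $H_2g_2=x_2$. With $\nu=s_1^Tg_2/s_1^Ty_1$, formula (5) gives

$$H_2g_2=V_1^T(H_1g_2-\nu H_1y_1)+\nu s_1,$$

where

$$H_1g_2=\xi e+\theta w,\qquad H_1y_1=(\xi-1+\epsilon)e+(\theta-t)w.$$

Thus $H_2g_2$ extends to a smooth function of $(\xi,\theta,\epsilon)$ near $(\frac12,0,0)$. At $\epsilon=0$ we have $y_1=(\xi-1)u$, $\nu=\xi/(\xi-1)$ and $V_1^Tw=w$. The function then equals

$$-\frac\nu2\,e+\left((1-\nu)\theta+\frac{\nu t}2\right)w.$$

At $(\xi,\theta)=(\frac12,0)$ this is $\frac12(e-tw)$, the limit of $x_2$. Its Jacobian with respect to $(\xi,\theta)$, in the basis $e,w$, is triangular there with diagonal entries $2,2$. By the implicit function theorem, for small $\epsilon$ there is a solution with $(\xi,\theta)\to(\frac12,0)$.

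A unit step now gives $x_3=0$, and we set $g_3=0$. Since $H_2y_2=s_2$, we have $H_3=H_2$. We assign the values

$$f_0=\epsilon^2/2,\qquad f_1=\tfrac12,\qquad f_2=\tfrac18,\qquad f_3=0.$$

*Compatibility.* Triples $0$ and $3$ are compatible because $\upsilon<1<L$. As $\epsilon\to0$, both tend to $(0,0,0)$. The other two tend to

$$\left(e,\ u,\ \tfrac12\right)\qquad\text{and}\qquad\left(\tfrac12(e-tw),\ \tfrac12u,\ \tfrac18\right).$$

These three limits come from the quadratic $\frac12(u^Tx)^2$, so the left side of (11) vanishes for them. For any two of them, $(\Delta x,\Delta g)$ is a nonzero multiple of $(e+\zeta w,u)$ with $|\zeta|\le t$. Since $\|e+\zeta w\|^2\le1+3t^2+t^4\le2t^4$, the right side of (11) is a positive multiple of

$$L+\upsilon-(1+t^2)-L\upsilon\|e+\zeta w\|^2>L/2-(1+t^2)>0.$$

Hence all pairs are compatible for small $\epsilon$, and the first condition in (12) follows. The second holds because $g_1^Ts_0>0$, $g_2^Ts_1/g_1^Ts_1\to\frac12<\delta$, and $g_3=0$.

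*The new eigenvalues.* We have $\epsilon H_2\to ww^T$. The larger eigenvalue is therefore $h^+=(1+t^2+o(1))h$, which lies in $[t^2h,2t^2h]$ for large $h$. On the plane, $\det H_1=h$, and

$$\frac{\det H_2}{\det H_1}=-\frac{g_1^Ts_1}{2s_1^Ty_1}\to1.$$

So the smaller eigenvalue tends to $1/(1+t^2)>1/L$. Lemma 4.3 (i) moves it to $1$ in a bounded number of unit steps.

*The class $\mathcal N$.* Take $\alpha_1=1$ instead. Then $x_2=-tw$, and we close the block with $g_2=0$ and $f_2=0$. This gives $H_2=H_1$, whose eigenvalues have the same asymptotic behavior as above.

The limit triples are $(0,0,0)$, $(e,u,\frac12)$ and $(-tw,0,0)$. They come from the same quadratic as before, and each pair satisfies $\|\Delta g\|\le\|u\|<L\le L\|\Delta x\|$. They are thus compatible for $\mathcal N$. In the limit, $s_1^Ty_1=1$ and $\upsilon\|s_1\|^2\le\frac12$, so (12) holds as well. □

**Theorem 4.2** *Let $\kappa\ge1024$ and $1\le\bar\alpha<\infty$. There are constants $c_0,C>0$, independent of $m$ and $l$, such that*

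$$\Gamma_{\mathcal C}(m,l,\bar\alpha)\ge c_0\,l^{D/14}\qquad\text{whenever }m\ge2+C\ln l.$$

*For $\bar\alpha=1$, the exponent may be replaced by $\frac13\log_2(\kappa/16)$. This exponent is attained in $\mathcal C$ with all QN stepsizes in $\{\frac12,1\}$, and in $\mathcal N$ with all QN stepsizes equal to $1$.*

*Proof* We work in the units (16). Fix a value $h_0\ge\bar h$ produced by Lemma 4.3 (ii) with $\lambda=1$. Put

$$h_{j+1}=h_j^+,\qquad r=\left\lfloor\frac{\ln\bar\alpha}{\ln(2t^2)}\right\rfloor.$$

We claim the following for every $j\ge0$. In any subspace of dimension $j+2$ on which $H$ is the identity, some chain of closed blocks changes one eigenvalue to $h_j$ and leaves the others equal to $1$. Its stepsizes are at most $\bar\alpha$, and it has at most $n_j$ steps, where

$$n_{j+1}=n_j+n_{\max\{j-r,0\}}+K_1.\tag{17}$$

For $j=0$ this is Lemma 4.3 (ii) with unit steps, which defines $n_0$. For the induction step, take a subspace of dimension $j+3$. First produce $h_j$, with eigenvector $e'$. The matrix is still the identity on the orthogonal complement of $e'$ in this subspace, which has dimension $j+2$. There produce $h_i$, where $i=\max\{j-r,0\}$. Then apply Lemma 4.4 with $\Omega=h_i$ and $h=h_j$. Its first stepsize is $h_j/h_i\le(2t^2)^r\le\bar\alpha$. This proves the claim.

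Let $\zeta=(r+2)^{1/(r+1)}$. Since $\bigl(1+\frac1{r+1}\bigr)^{r+1}\le r+2$, we have

$$\zeta^{-1}+\zeta^{-(r+1)}\le\frac{r+1}{r+2}+\frac1{r+2}=1.$$

Choose $C'$ so that $n_j+K_1\le C'\zeta^j$ for $j\le r$. By (17) and the last inequality, this bound holds for all $j$.

Moving $j+2$ eigenvalues of the initial matrix to $1$ takes $O(j+1)$ further unit steps, by Lemma 4.3 (i). So $h_j\ge t^{2j}$ is reached in dimension $j+2$ within $C''\zeta^j$ steps, for some $C''\ge1$.

For $l\ge C''$, take the largest $j$ with $C''\zeta^j\le l$. Then $j\le C\ln l$ with $C=1/\ln\zeta$, and $\zeta^j>l/(C''\zeta)$. We return to the original units and apply Lemma 4.2. For $m\ge2+C\ln l$, this gives

$$\Gamma_{\mathcal C}(m,l,\bar\alpha)\ge c_0\,l^{d},\qquad d=\frac{\ln t^2}{\ln\zeta}=\frac{(r+1)\ln t^2}{\ln(r+2)}.$$

The values $l<C''$ are covered by reducing $c_0$.

It remains to compare $d$ with $D$. From $\kappa=16t^6$ and $t\ge2$ we get $(2t^2)^3\le\kappa\le(2t^2)^4$ and $\kappa\le t^{10}$. Hence

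$$r+1\ge\max\{1,3\rho\}\ge\tfrac34(1+\rho),\qquad r+2\le2+4\rho\le(2+\rho)^2,\qquad \ln t^2\ge\tfrac15\ln\kappa.$$

Therefore $d\ge\frac3{40}D\ge D/14$.

If $\bar\alpha=1$, then $r=0$ and $d=\log_2t^2=\frac13\log_2(\kappa/16)$. In this case every application of Lemma 4.4 has $\Omega=h$, which gives the stated stepsizes. □

**Remark 1** For the choice $l=\max(m^2,45)$ of [1], the condition on $m$ holds for all large $m$. As $m\to\infty$, we therefore have, for both classes,

$$\Gamma_{\mathcal F}(m,l,\infty)^{1/l}\to\chi_{\mathcal F}.$$

If $\kappa\ge1024$ and $\bar\alpha<\infty$, we also have

$$\frac D{14}\le\liminf\frac{\ln\Gamma_{\mathcal F}(m,l,\bar\alpha)}{\ln l}\le\limsup\frac{\ln\Gamma_{\mathcal F}(m,l,\bar\alpha)}{\ln l}\le48D.$$

With the default $\upsilon=10^{-8}$, the degree exceeds $7$ already for $\bar\alpha=1$.

## 5 Conclusions

Under the hypotheses of [1], the exponential bound on the inverse QN matrices of LMSMCG_BB has the best possible base. Strong convexity lowers the base to $(\kappa+1)^2/(4\kappa)$, but the growth remains exponential under the nonmonotone line search. A bound on the stepsizes makes the growth polynomial in the reset period. For $\kappa\ge1024$ and memory at least of order $\ln l$, we have determined the degree up to an absolute factor, jointly in $\kappa$ and $\bar\alpha$.

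These results concern the worst case for large $l$. The objective functions depend on $l$, and the stepsizes satisfy (6) but are not derived from the initial stepsize rule of [1]. The constants $1/14$ and $48$ have not been optimized, and Theorem 3.1 gives no numerical gain at the default memory $m=11$. We have not determined the exact degree, or the growth order for bounded stepsizes when $m$ is fixed.
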